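# A SHORT PROOF OF IDENTIFIABILITY FROM SINGLE SNAPSHOTS

Claude

*Autonomous unpublished manuscript*

## Abstract

When every unit of a population is observed once, the data show no trajectory, yet they may still determine the dynamics. The main theorem behind CADENCE states that, in a fixed encoder frame, the joint law of observation, context and enrolment time determines the subgroups and their dynamical parameters up to relabelling. Its proof reconstructs the model in six steps. We give a shorter proof based on one identity: if two models generate the same law, their discrepancy, used as a test function, has mean square zero. The argument treats known and unknown subgroups together and needs no separate recovery of the baseline. It also gives the conjugacy between models in different frames. An example with three contexts shows how the joint observability hypothesis must be read when both the backbone and the subgroups are unknown.

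## 1 Introduction

A cross-sectional study records one state, one time and one static context for each unit. Theorem 1 of *Learning Individual Dynamics from Sparse Cross-Sectional Snapshots* (Anonymous, n.d.; henceforth "the source") gives conditions under which the law of these records identifies the parameters of a latent ODE on each subgroup, or *leaf*. Its proof recovers in turn the latent law, the conditional marginals, the baselines, the partition and the parameters, and then assembles them. We prove the theorem by comparing two models directly (Tab. 1).

| Task | Source, App. B.4 | This paper |
|---|---|---|
| Marginals | Condition on context and time, then mix over each leaf | One mean-square identity |
| Baseline | Separate limit, under a baseline assumption | The case $t=t_0$ |
| Parameters | Two arguments, for unknown and for known leaves | One argument |
| Model class | Finite-dimensional, with compact backbone set | Arbitrary |

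Table 1: Ingredients of the two proofs.

**Mechanism.** Two models with the same observable law give the same expectation to every bounded function of the data. **This includes functions built from the difference between the two models**, and for a suitable one the gap between the expectations is a mean square. Our contributions:

1. **A short, complete proof of the identifiability theorem**, including its null sets and the case of an unknown backbone (Theorem 1, App. A.1).
2. **Conjugacy across frames** from the same identity (Corollary 1).
3. **A clarification of one hypothesis.** If the leaves and the backbone are both unknown, joint observability at a fixed partition is insufficient (Proposition 1).

## 2 Problem Formulation

A unit has a context $C\in\mathcal C\subseteq\mathbb R^r$, an enrolment time $T$ in an interval $I\ni t_0$, and a baseline state $Z_{t_0}\in\mathbb R^q$. Given $C=c$, write $\kappa_c$ for the law of $T$ and $\rho_c$ for the law of $Z_{t_0}$. The state follows

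$$\dot Z_t=h_\theta\big(Z_t,t,C;W(C)\big),$$

where the *backbone* $\theta$ is common to all units and $W(c)$ is the parameter of context $c$. Let $\Phi_t^{\theta,v,c}$ be the flow from $t_0$ to $t$ with parameter $v$. It is continuous in $t$ and is the identity at $t_0$. Flows are defined throughout $I$, and all maps and kernels are jointly measurable. The marginals of the model are

$$\mu_{c,t}:=\big(\Phi_t^{\theta,W(c),c}\big)_\#\rho_c,\qquad\text{so that}\quad \mu_{c,t_0}=\rho_c. \tag{1}$$

We observe $(X,C,T)$, where $\mathrm{Enc}(X)=Z_T$. The encoder $\mathrm{Enc}=P\circ E$ consists of a lossless compressor $E$ and a diffeomorphism $P$. It is *Gaussianising* if it sends the law of $X$ to $\gamma=\mathcal N(0,\mathbf I)$. Let $G$ be the group of diffeomorphisms that preserve $\gamma$.

The true model is $M$. Tildes mark the objects of a competing model $\tilde M$, which may have its own baselines. "Almost every $c$" refers to the law of $C$.

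## 3 Structural Assumptions

We keep the source's names for the assumptions.

**Assumption 1 (Leaves: DFA, COA′, SEP).** *The parameter map factors as $W=w\circ g$, where $g:\mathcal C\to\Lambda$ assigns leaves and $w$ assigns leaf parameters. Either **(a)** $g$ is supplied and so is common to all models, or **(b)** $g$ is unknown and in each model $w$ is injective (SEP).*

The label set $\Lambda$ may be finite or infinite.

**Assumption 2 (Enrolment: ENR, POS).** *In each model, $T$ and $Z_{t_0}$ are independent given $C$ (ENR). For almost every $c$, the support $S_c$ of $\kappa_c$ contains $t_0$ and the enrolment window $T_{g(c)}$ of the true leaf (POS).*

The source phrases POS by asking that $\kappa_c$ charge the window and that $t_0$ be right-adherent to $S_c$. As in its Step 1, the first condition means that every time in the window lies in the support. The second gives $t_0\in S_c$ because supports are closed.

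ENR says that $(T,Z_{t_0})$ has law $\kappa_c\otimes\rho_c$ given $C=c$. By Fubini's theorem, every bounded measurable $F$ therefore satisfies

$$\mathbb E\,F\big(C,T,\mathrm{Enc}(X)\big)=\mathbb E\int F(C,T,z)\,\mu_{C,T}(dz). \tag{2}$$

**Assumption 3 (Flow observability: FOA).** *For almost every $c$, if $(\Phi_t^{\theta,v,c})_\#\rho_c=\mu_{c,t}$ for all $t\in T_{g(c)}$, then $v=W(c)$.*

For an unknown backbone, the source also assumes injectivity in backbone and parameters jointly. We need only the part that concerns the backbone.

**Assumption 4 (Joint form: FOA$_{\rm j}$).** *Let $W'$ be a parameter map allowed by Assumption 1. If $(\Phi_t^{\theta',W'(c),c})_\#\rho_c=\mu_{c,t}$ for almost every $c$ and all $t\in T_{g(c)}$, then $\theta'=\theta$.*

Both observability assumptions compare flows started from the *true* baselines. Neither says anything about a competitor with other baselines.

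## 4 Identifiability Analysis

**Theorem 1 (Identifiability in a fixed frame; Theorem 1 of the source).** *Let $M$ and $\tilde M$ have the same encoder and generate the same law of $(X,C,T)$. Let Assumptions 1–3 hold, and suppose that either the backbone is known ($\tilde\theta=\theta$) or Assumption 4 holds. Then there is a set $\mathcal C_0$ of contexts, of probability one, such that:*

*(i) $\tilde\theta=\theta$, and $\tilde\rho_c=\rho_c$ and $\tilde W(c)=W(c)$ for all $c\in\mathcal C_0$.*

*(ii) There is a bijection $\pi:g(\mathcal C_0)\to\tilde g(\mathcal C_0)$ with $\tilde g=\pi\circ g$ on $\mathcal C_0$ and $\tilde w\circ\pi=w$ on $g(\mathcal C_0)$. In case (a) it is the identity.*

*Moreover, any two Gaussianising encoders $P\circ E$ and $\tilde P\circ E$ differ by an element of $G$.*

Every leaf of positive probability meets $\mathcal C_0$. So if all leaves of both models have positive probability, $\pi$ matches the full label sets. The null set, which also appears in the source's proof, is unavoidable, since changing a model on a null set of contexts leaves its law unchanged.

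**Key mechanism** (full proof in App. A.1). Let $D(c,t)$ be the difference between the two models' means of a function $f$. Taking $F=Df$ in Eq. 2 gives $\mathbb E\,D(C,T)^2=0$. By continuity, $D(c,\cdot)$ vanishes on $S_c$, which contains both the baseline time and the window that FOA needs.

**Corollary 1 (Change of frame).** *Let $M$ and $\tilde M$ satisfy ENR, share the law of $(C,T)$, and have encoders $P\circ E$ and $\tilde P\circ E$. Put $\varphi=\tilde P\circ P^{-1}$. They generate the same observable law if and only if, for almost every $c$,*

$$\tilde\mu_{c,t}=\varphi_\#\mu_{c,t}\qquad\text{for all }t\in S_c .$$

*Suppose that they do, and that the pull-back of $\tilde M$ by $\varphi$ again lies in the model class. Then, under Assumptions 1–4, the leaves agree up to relabelling and the vector fields are conjugate by $\varphi$, outside a null set of contexts.*

**Scope.** Assumptions 1–4 are hypotheses of the source's theorem. We omit its baseline assumption (BAS), and from its parametric restriction (PRW) we keep only the split between $\theta$ and $w$. Parts (i) and (ii) do not use Gaussianity.

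Assumption 4 spells out two conventions that the source's notation leaves implicit. First, families of marginals are compared up to null sets of contexts. Otherwise a context that never occurs could supply the injectivity: with velocity $v+\theta c$, one leaf $\{0,1\}$ and $C=1$ almost surely, the data reveal only $v+\theta$. Second, in case (b) a competitor may have its own partition. This matters only when the backbone is also unknown, and there the theorem would be false under the narrower reading.

**Proposition 1 (Joint injectivity at a fixed partition is insufficient).** *There are two models with the same Gaussianising encoder and the same observable law, but with different backbones, partitions and leaf parameters. Each has two leaves and satisfies Assumptions 1(b), 2 and 3. For each, with its partition held fixed, the map from $(\theta,w)$ to the marginals is injective.*

The proof is in App. A.3.

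## 5 Related Work

**Identifiability from Context.** The theorem and its assumptions are due to the source. So are the two closing ideas of our proof: applying FOA context by context, and reading the leaves as level sets of $W$. Lagemann et al. (2026) state an informal precursor, with a sketch that takes the leaves from context and applies FOA to each leaf's marginals. Comparing two systems with equal outputs is the usual approach to observability (Hermann & Krener, 1977).

**Conditional Laws.** Our identity is the classical $L^2$ argument for the uniqueness of a conditional expectation. It is also well known that a continuous version of a conditional law is unique on the support of the conditioning variable. See Chang & Pollard (1997) for disintegration and Ackerman et al. (2015) for continuous versions. Our contribution is to use these ideas in place of the source's reconstruction.

**Dynamics from Marginals.** Guan et al. (2024) relate the identifiability of linear SDEs to symmetries of the initial law. Nguyen & Malysheva (2026) study which parts of an autonomous drift become visible as the marginals change. Such results concern when a condition like FOA holds, and we use none of them.

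## 6 Discussion and Limitations

The passage from the observable law to the marginals needs only ignorable enrolment and continuous paths. The baseline is one of these marginals, and the partition plays no part until the parameters have been identified.

**Limitations.** The source's proof is already elementary, so the gain lies in fewer steps, fewer hypotheses and an explicit passage from almost every time to every time. As in the source, FOA is assumed, and the result concerns the population law rather than a trained estimator. The source's Theorem 2 also asserts that unknown leaves agree across arbitrary frames. Corollary 1 claims this only under its additional hypotheses, and Proposition 1 shows that it can fail without them, even for $\varphi=\mathrm{id}$.

## A Proofs of Theoretical Results

Let $\mathcal F$ be the countable family of functions $\cos(\xi\cdot z)$ and $\sin(\xi\cdot z)$ with $\xi\in\mathbb Q^q$. Their integrals determine a probability measure on $\mathbb R^q$, because its characteristic function is continuous and determines it (Billingsley, 1995, Sec. 29).

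### A.1 Proof of Theorem 1

For $f\in\mathcal F$ put

$$D_f(c,t)=\int f\,d\mu_{c,t}-\int f\,d\tilde\mu_{c,t}.$$

This function is bounded and measurable, and it is continuous in $t$ by Eq. 1 and dominated convergence. Apply Eq. 2 to $F(c,t,z)=D_f(c,t)f(z)$ in both models and subtract. The observable laws agree, so

$$0=\mathbb E\,D_f(C,T)^2=\mathbb E\int D_f(C,t)^2\,\kappa_C(dt).$$

Hence, for almost every $c$, the continuous function $D_f(c,\cdot)$ vanishes on the support of $\kappa_c$. Since $\mathcal F$ is countable and determines measures, for almost every $c$ we have

$$\mu_{c,t}=\tilde\mu_{c,t}\qquad\text{for all }t\in S_c. \tag{3}$$

By POS we may take $t=t_0$, which gives $\tilde\rho_c=\rho_c$. Eq. 3 then says that the competitor's flow carries the true baseline to the true marginals on $T_{g(c)}\subseteq S_c$. So $\tilde\theta=\theta$, by hypothesis or by FOA$_{\rm j}$, and then $\tilde W(c)=W(c)$ by FOA. This proves (i), with $\mathcal C_0$ the complement of the null sets discarded.

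For (ii), take $\pi=\mathrm{id}$ in case (a). In case (b), SEP makes the leaves of each model the level sets of its parameter map. These maps agree on $\mathcal C_0$, so $\pi=\tilde w^{-1}\circ w$ is the required bijection.

Finally, if $P$ and $\tilde P$ both send the law $\nu$ of $E(X)$ to $\gamma$, then $(\tilde P\circ P^{-1})_\#\gamma=\tilde P_\#\nu=\gamma$. □

### A.2 Proof of Corollary 1

The pull-back of $\tilde M$ has paths $\varphi^{-1}(\tilde Z_t)$, marginals $(\varphi^{-1})_\#\tilde\mu_{c,t}$ and encoder $P\circ E$. It produces the same observations as $\tilde M$. The derivation of Eq. 3 used only Eq. 2 and continuity of paths, so it applies to $M$ and this pull-back. Thus equal laws give the stated equality of marginals. The converse follows from Eq. 2, since $T\in S_C$ almost surely.

If the pull-back lies in the class, Theorem 1 gives it the leaves, backbone and parameters of $M$, and hence the vector field of $M$, for almost every $c$. By the chain rule,

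$$h_{\tilde\theta}\big(\varphi(z),t,c;\tilde W(c)\big)=D\varphi(z)\,h_\theta\big(z,t,c;W(c)\big).\qquad\square$$

### A.3 Proof of Proposition 1

Let $C$ be uniform on $\{1,2,3\}$, let $T$ be uniform on $[0,1]$, and let $X_0\sim\mathcal N(0,1)$, all independent, with $t_0=0$. In observation space take $\dot x=v+\theta c$, with $\theta\in[0,1]$ and $v\in[-2,1]$. Consider these two models:

| Model | Backbone | Leaves | Leaf parameters | Velocities at $c=1,2,3$ |
|---|---|---|---|---|
| $M$ | $0$ | $\{1,2\},\ \{3\}$ | $0,\ 1$ | $0,\ 0,\ 1$ |
| $\tilde M$ | $1$ | $\{1\},\ \{2,3\}$ | $-1,\ -2$ | $0,\ 0,\ 1$ |

The velocities agree, so the observable laws agree. Assumptions 1(b) and 2 hold by construction, as do the source's BAS and PRW.

The time-one marginal $\mathcal N(v+\theta c,1)$ determines the velocity, which gives FOA. With either partition fixed, the difference of the two velocities in the larger leaf is $\theta$, and the velocities then determine both leaf parameters. This is the stated injectivity.

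The law of $X$ is a mixture of unit-variance Gaussians with means in $[0,1]$, so it has a smooth positive density. Let $H$ and $H_\gamma$ be the distribution functions of $X$ and $\gamma$. Then $P=H_\gamma^{-1}\circ H$ is a Gaussianising diffeomorphism. Use it in both models, with $E=\mathrm{id}$ and latent field $h_\theta(z,t,c;v)=(v+\theta c)\,P'(P^{-1}(z))$. This change of coordinates preserves all the properties above. □
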